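# Securing Infrastructure Facilities against Multi-Target Attacks: How often can proactive defense stop helping?

Claude

*Autonomous unpublished manuscript*

## Abstract

An infrastructure operator (defender) may gain by committing to a security plan before an adversary (attacker) moves. Wu and Amin showed that when the attacker targets a single facility, a threshold on the defense cost determines whether this first mover advantage exists. We show that with three targets the threshold can be replaced by any efficiently computable pattern. For every Boolean circuit, we construct a system of polynomial size and an increasing sequence of defense-cost intervals such that the advantage exists on the $j$-th interval exactly when the circuit accepts $j$. All facilities have the same attack cost and the same defense cost, and the damage is the total weight of disrupted routes. The result holds for every bound $k\ge3$ on the number of targets, and also when there is no bound.

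Consequently, with $n$ facilities the advantage can vanish and return $2^{\Omega(n)}$ times, each time reaching a fraction $\Omega(n^{-4})$ of the maximum damage. It is NP-hard to decide whether it exists anywhere in a given range of defense costs. Two upper bounds delimit these results. For fixed $k$ and monotone submodular damage, the advantage at given costs is computable in polynomial time. For $k=2$ and any monotone damage, it can return from zero to a fraction $\delta$ of the maximum damage at most $2n+1+1/\delta$ times.

## 1 Introduction

In this article, we study how the value of proactive defense depends on the cost of defense when an adversary can strike several facilities of an infrastructure system at once. Our starting point is the model of Wu and Amin [1]. A defender pays $p_d$ for each facility that she secures, and an attacker pays $p_a$ to target one facility. The players move either simultaneously or sequentially, with the defender first.

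Wu and Amin solve both games. Each has at most $2n+1$ equilibrium regimes, where $n$ is the number of facilities. If some facility is worth attacking, moving first strictly helps the defender when $p_d$ is below an explicit threshold, and does not help above it. Moreover, cheaper defense never hurts her. They conjecture that attacks on several facilities require different techniques, and point to one obstacle: a defense strategy is no longer summarized by its effort on each facility [1, Sec. 7.1].

Multi-target security games have been studied mainly at fixed cost parameters. Korzhyk et al. show that the single-target relation between Stackelberg and Nash strategies breaks down [2], and that Stackelberg strategies become NP-hard to compute [3]. Wang, Liu and Shroff [4] and Wang and Shroff [5] treat non-additive damage and reduce equilibrium computation to combinatorial optimization. These results do not describe the set of defense costs at which commitment helps. That set could still be simple, at least when the damage has diminishing returns.

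Our main results are as follows. We first note that for submodular damage, the obstacle identified in [1] disappears from the normal form game: the nested strategy of [1, Lemma 1] is the best way to implement any effort vector (Lemma 2). We then show that the conclusions of [1] nevertheless fail in this setting. Theorem 1 turns any Boolean circuit into a system, with coverage damage and facility-independent costs, in which the first mover advantage runs through the truth table of the circuit as $p_d$ increases. Three targets suffice.

This gives exponentially many reversals and an NP-hardness result (Corollary 1). If the attacker may use more targets, the reversals can be made arbitrarily large. With $O(Rm^4)$ facilities and an unrestricted attacker, the ratio of the defender's losses in the two games passes from exactly $1$ to more than $R$, and back, $2^{m-2}$ times.

The construction is best possible in two respects. Firstly, for a fixed number of targets and submodular damage, the advantage is computable in polynomial time (Theorem 2). Thus patterns without small circuits cannot be realized in this way. Secondly, two targets allow only polynomially many reversals of inverse-polynomial size (Theorem 3), although a three-facility example shows that they already destroy the exact threshold.

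Our work is related to lower bounds in parametric optimization. Goldfarb's cubes give linear programs whose solution paths have exponentially many pieces [6], and Gärtner, Jaggi and Maria transfer this behavior to support vector machines [7]. Disser and Skutella prove that it is NP-hard to decide whether a parametric linear program ever uses a given variable [8]. Dütting et al. construct coverage functions with exponentially many critical values of a contract parameter [9]. We borrow from this literature the idea of repeatedly folding an interval. We also use the classical idea of simulating a computation by a linear program [10].

Two further difficulties arise in the security game. The linear program cannot be chosen freely, since costs are identical across facilities, every small enough set can be attacked, and all coefficients come from one damage function. Also, many pieces alone do not imply that the advantage ever vanishes. For that, we must show that the optimal commitment ties exactly with the Nash equilibria.

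Sec. 2 introduces the model, and Sec. 3 gives preliminary results. Sec. 4 constructs the system. Sec. 5 and Sec. 6 analyze its two games, and Sec. 7 compares them. Sec. 8 presents the upper bounds. The proofs are in the appendix.

## 2 The Model

### 2.1 Attacker-Defender Interaction with $k$ Targets

Let $\mathcal E$ be a set of $n$ facilities. Compromising $S\subseteq\mathcal E$ raises the usage cost of the system by the *damage* $f(S)$. We assume that $f$ is monotone, with $f(\emptyset)=0<f(\mathcal E)$.

The defender secures a set $D\subseteq \mathcal E$. The attacker targets a possibly empty set $A\subseteq\mathcal E$ with $|A|\le k$. The defender's loss and the attacker's payoff are, respectively,
$$f(A\setminus D)+p\,|D|\qquad\text{and}\qquad f(A\setminus D)-p_a|A|.$$
Here $p_a>0$ is fixed, and we vary the defense cost $p=p_d>0$. Both players may randomize.

In the normal form game $\Gamma$, the players move simultaneously, and we consider Nash equilibria (NE). In the sequential game $\widetilde\Gamma$, the attacker observes the defender's mixed strategy, and we consider subgame perfect equilibria (SPE). Let $L(p)$ be the defender's smallest NE loss. Let $\widetilde L(p)$ be her SPE loss, which is unique by Lemma 1 below. The *first mover advantage* is
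$$\Delta(p)=L(p)-\widetilde L(p).$$

We say that the advantage *returns $M$ times at scale* $\delta>0$ if there are costs $p_1<p_1'<\dots<p_M<p_M'$ such that $\Delta(p_i)=0$ and $\Delta(p_i')\ge\delta f(\mathcal E)$ for all $i$.

### 2.2 Model Discussion

Firstly, $k=1$ is the model of [1]. The case $k\ge n$ is the extension raised in [1, Sec. 7.1], with the attack cost charged per target.

Secondly, our lower bounds use only *coverage* damage. Such a system has a list of *routes* $P\subseteq\mathcal E$ with weights $\omega_P\ge0$, and
$$f(S)=\sum_{P:\,P\cap S\neq\emptyset}\omega_P .$$
A route represents users who lose service if any facility on it is compromised. Coverage damage is *submodular*: for $e\notin S$, the increment $f(S\cup\{e\})-f(S)$ is non-increasing in $S$.

Thirdly, our lower bounds do not depend on equilibrium selection. They hold for every NE and every SPE.

## 3 Equilibrium Losses and Nested Strategies

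For a mixed strategy $\sigma$ of the defender, let $q_e=\Pr[e\notin D]$ be the *exposure* of facility $e$. The security effort of [1] is $1-q_e$. We write
$$h(\sigma)=\sum_e(1-q_e),\qquad F_\sigma(A)=\mathbb E f(A\setminus D),\qquad \lambda(\sigma)=\max_{|A|\le k}\{F_\sigma(A)-p_a|A|\}.$$
Let $\nu(\sigma)$ be the smallest size of a best response to $\sigma$, and define
$$V(p)=\min_\sigma\{\lambda(\sigma)+p\,h(\sigma)\}.$$
Part (a) of the next lemma is the strategic equivalence used in [1, 4].

**Lemma 1.**

(a) *The NE of $\Gamma$ are the saddle points of a zero-sum game with value $V(p)$. Hence they are interchangeable, and the defender's equilibrium strategies are those attaining $V(p)$. In a NE $(\sigma,\tau)$, her loss is $V(p)+p_a\mathbb E_\tau|A|$.*

(b) *An SPE exists, and in every SPE her loss is*
$$\widetilde L(p)=\min_\sigma\{\lambda(\sigma)+p_a\nu(\sigma)+p\,h(\sigma)\}.\tag{1}$$

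Both $V$ and $\widetilde L$ are therefore concave and non-decreasing. For every NE $(\sigma,\tau)$,
$$\widetilde L(p)\le V(p)+p_a\nu(\sigma)\le V(p)+p_a\mathbb E_\tau|A|.\tag{2}$$
In particular, $\Delta\ge0$.

The *nested strategy* with exposures $q$ draws one uniform number in $[0,1]$ and leaves $e$ unsecured if that number is at most $q_e$. This is the strategy of [1, Lemma 1]. The next lemma is a standard property of the Lovász extension [11].

**Lemma 2.** *Let $f$ be submodular. Order an attack as $A=\{e_1,\dots,e_s\}$, and put $A_i=\{e_1,\dots,e_i\}$. For every $\sigma$,*
$$F_\sigma(A)\ge\sum_{i=1}^s\big(f(A_i)-f(A_{i-1})\big)q_{e_i}.\tag{3}$$
*Equality holds if $\sigma$ is nested and $q_{e_1}\ge\dots\ge q_{e_s}$. Additionally, for every $\sigma$ and $e\notin A$,*
$$F_\sigma(A\cup\{e\})-F_\sigma(A)\ge\big(f(A\cup\{e\})-f(A)\big)q_e.\tag{4}$$

**Example 1.** Take three facilities, a route $\{1,2,3\}$ of weight $3$, and routes $\{1\}$ and $\{2\}$ of weight $1$. Let $p_a=0.9$ and $k=2$. The following values are verified in Appendix A.

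| $p$ | $L(p)$ | $\widetilde L(p)$ | Does proactive defense help? |
|---|---|---|---|
| $1$ | $3$ | $\le2.25$ | yes |
| $1.8$ | $3.9$ | $3.9$ | no |
| $3$ | $5$ | $\le4.5$ | yes |

## 4 A System that Evaluates a Circuit

Fix $m\ge2$ and a function $\varphi:\{0,\dots,2^m-1\}\to\{0,1\}$. Suppose that $\varphi(j)$ is computed from the binary digits of $j$ by a circuit of $g$ two-input NOR gates.

### 4.1 Max-Networks

A *max-network* has nodes $1,\dots,N$, listed in order of their integer *levels* $\ell_v\le N$. Node $1$ has level $1$ and value $y_1(t)=t$, where $t\in[0,1]$. Every other node $v$ has a set $I(v)$ of one or two predecessors, on a common level $\ell'_v\in\{\ell_v-1,\ell_v-2\}$. Its value is
$$y_v(t)=c_v-s_v\max_{u\in I(v)}y_u(t),\qquad c_v\in[1,2],\quad s_v\in\{1,2\}.$$
Put $\theta=2^{-m-1}$ and $t_j=(2j+1)\theta$.

**Lemma 3.** *One can construct in polynomial time a max-network with $m+3\le N=O((m+g)^2)$ and all values in $[-1,2]$. Its last node $w=N$ has $s_w=1$ and two predecessors $o,o'$ on level $\ell_w-1$. With $\psi=y_o-y_{o'}$, the following hold.*

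(a) *Some $y_v$ with $v\ne w$ is non-differentiable at every $t_j$.*

(b) *If $\varphi(j)=1$, then $\psi(t_j)\ge\theta$. If $\varphi(j)=0$, then $\psi(t_j)\le-\theta$.*

(c) *If $\varphi\equiv0$, then $\psi\le-\theta$ on $[0,1]$.*

*If $\varphi(j)$ is the XOR of the last two binary digits of $j$, one can take $N=O(m)$.*

### 4.2 Facilities and Routes

Fix an integer $r\ge1$ and any $k\ge r+2$. The facilities consist of a *core* $G=\{0,1,\dots,N\}$ and a set $Z$ of $r$ *side facilities*. Set
$$\eta=\frac1{100N},\qquad p_a=\eta^3,\qquad\kappa=\eta^4,\qquad\varepsilon=\kappa\eta^{2N}.$$
Note that $N\kappa=p_a/100$. For $v\ge2$, define
$$\gamma_v=s_v\eta^{\ell_v-\ell_v'},\qquad\beta_v=\kappa\big(\ell_v+\eta^{\ell_v}c_v+\gamma_v\ell'_v\big),\qquad\alpha_v=1+\gamma_v+\beta_v .$$
Then $\eta^2\le\gamma_v\le2\eta$, $\;2\kappa\le\beta_v\le2N\kappa$, and $\alpha_v\le1+3\eta$.

Let $a_0=3/4$, $a_1=\eta$, and $a_v=1-1/\alpha_v$ for $v\ge2$. Thus $\eta^2/2\le a_v\le3\eta$ for $v\ge1$. We call $\{0,1\}$ and the pairs $\{u,v\}$ with $u\in I(v)$ *links*. For unordered pairs in $G$, define
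$$b_{01}=N\kappa,\qquad b_{uv}=\beta_v/\alpha_v\ \text{ if }u\in I(v),\qquad b_{uv}=5N\kappa\ \text{ if $\{u,v\}$ is not a link}.$$
All these numbers lie in $[\kappa,5N\kappa]$. We start with the following routes.

| Route | Weight |
|---|---|
| $G\setminus\{u,v\}$, for each pair in $G$ | $b_{uv}$ |
| $G\setminus\{v\}$, for each $v\in G$ | $a_v-\sum_{u\ne v}b_{uv}$ |
| $G$ | $1-\sum_va_v+\sum_{\{u,v\}}b_{uv}$ |

The weights sum to $1$. They are non-negative because $5N^2\kappa<\eta^2/2$ and $\sum_va_v\le0.78$. Counting the weight that a set misses gives
$$f(\{v\})=1-a_v,\qquad f(\{u,v\})=1-b_{uv},\qquad f(S)=1\quad(S\subseteq G,\ |S|\ge3).\tag{5}$$
In particular, for $u\in I(v)$,
$$f(\{v\})=1/\alpha_v,\qquad f(\{u,v\})-f(\{v\})=\gamma_v/\alpha_v .\tag{6}$$

Finally, let $B=\{o,w\}$. Lower the weight of the route $G\setminus B$ by $2\varepsilon$. For each $z\in Z$, add the route $(G\setminus B)\cup\{z\}$ with weight $2\varepsilon/r$ and the route $\{z\}$ with weight $p_a-\varepsilon/r$. The weights remain non-negative, and (5) is unchanged. For $S\subseteq G$ and $Y\subseteq Z$,
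$$f(S\cup Y)=f(S)+|Y|\cdot\begin{cases}p_a+\varepsilon/r,&S\subseteq B,\\ p_a-\varepsilon/r,&\text{otherwise.}\end{cases}\tag{7}$$

The side facilities are barely worth adding to an attack on $B$. Adding all of them gains the attacker only $\varepsilon$, but costs the defender more than $rp_a$.

## 5 Normal Form Game $\Gamma$

### 5.1 Minimum Defense Effort

Consider any $\sigma$, and put $\mu=\lambda(\sigma)+2p_a$. We apply (3) to the link $\{0,1\}$, to the other links except $B$, and to the attack $B\cup Z$. By (5)–(7), the exposures satisfy
$$\tfrac14q_0+\big(\tfrac34-N\kappa\big)q_1\le\mu,\tag{8a}$$
$$(q_v+\gamma_vq_u)/\alpha_v\le\mu\qquad(u\in I(v),\ \{u,v\}\ne B),\tag{8b}$$
$$(q_w+\gamma_wq_o)/\alpha_w+(p_a+\varepsilon/r)\sum_{z\in Z}q_z-rp_a\le\mu,\tag{8c}$$
$$q_0\le1,\qquad q_z\le1\quad(z\in Z).\tag{8d}$$

For any real $\mu$, define $Q(\mu)$ by setting $Q_0=Q_z=1$ and then making $Q_1,\dots,Q_N$ in turn as large as (8) permits:
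$$\begin{aligned}Q_1&=\frac{\mu-1/4}{3/4-N\kappa},\\ Q_v&=\alpha_v\mu-\gamma_v\max_{u\in I(v)}Q_u\qquad(1<v<N),\\ Q_w&=\alpha_w\mu-\max\{\gamma_wQ_o+\alpha_w\varepsilon,\ \gamma_wQ_{o'}\}.\end{aligned}\tag{9}$$
Let $H(\mu)=\sum_e(1-Q_e(\mu))$.

**Lemma 4.** *For every real $\mu$, the vector $Q(\mu)$ is the unique minimizer of $\sum_e(1-q_e)$ over the real solutions of (8). The function $H$ is convex and piecewise linear, with slopes in $(-N-\frac12,-N)$. It is non-differentiable wherever some $Q_v$ is.*

Intuitively, extra effort on one facility saves less than half as much effort on the others. So the defender settles the facilities one at a time, as in the evaluation of a network.

### 5.2 Characterization of NE in $\Gamma$

For $t\in[0,1]$, define
$$x_v(t)=1+\kappa\big(\ell_v+\eta^{\ell_v}y_v(t)\big),\qquad\frac1{\mu(t)}=4-(3-4N\kappa)\,x_1(t).\tag{10}$$

**Lemma 5.** *Let $t\in[0,1]$, $\mu=\mu(t)$ and $Q=Q(\mu)$.*

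(a) *We have $Q_v=\mu x_v(t)$ for $1\le v<N$, and $\frac12<Q_v<1$ for $1\le v\le N$.*

(b) *The nested strategy $\sigma_t$ with exposures $Q$ satisfies $\lambda(\sigma_t)=\mu-2p_a$. Its best responses are exactly the attacks whose inequalities in (8a)–(8c) are tight. These include $\{0,1\}$.*

(c) *If $\psi(t)\le-\theta$, every best response has size two. If $\psi(t)\ge\theta$, the only best response containing $w$ is $B\cup Z$.*

Thus the values of the network are stored in the defender's effort levels, and its output decides whether the large attack is used. The defense cost selects the input. Let $H'_-$ and $H'_+$ be the one-sided derivatives of $H$, and define
$$J_j=\big\{p>0:\ H'_-(\mu(t_j))<-1/p<H'_+(\mu(t_j))\big\}.$$
Let $J$ be the smallest closed interval containing every $J_j$.

**Proposition 1.** *The sets $J_j$ are non-empty open intervals, with $J_0<\dots<J_{2^m-1}$ and $J\subset\big(\frac1{N+1/2},\frac1N\big)$. Their endpoints can be computed from $j$ in polynomial time.*

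*For every $p\in J$, some $\sigma_t$ is an equilibrium strategy of the defender, and one can take $t=t_j$ when $p\in J_j$. If $\psi(t)\le-\theta$, every NE has loss $V(p)+2p_a$. If $\psi(t)\ge\theta$, every NE has loss at least $V(p)+2p_a+rp\,p_a$.*

## 6 Sequential Game $\widetilde\Gamma$

By (1), the defender can improve on $V(p)+2p_a$ only by inducing an attack on at most one facility. This requires securing essentially the whole core, which is too expensive when $p\in J$.

**Proposition 2.** *For every $p\in J$, we have $\widetilde L(p)=V(p)+2p_a\le1$.*

## 7 Comparison of $\Gamma$ and $\widetilde\Gamma$

Propositions 1 and 2 give our main result.

**Theorem 1.** *Let $\varphi:\{0,\dots,2^m-1\}\to\{0,1\}$, with $m\ge2$, be computed by a circuit of $g$ NOR gates. Let $r\ge1$ be an integer. In time polynomial in $m$, $g$ and $r$, one can construct a system with coverage damage, $N+1+r$ facilities and attack cost $p_a=(100N)^{-3}$, where $N=O((m+g)^2)$ does not depend on $r$.*

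*There are non-empty open intervals $J_0<\dots<J_{2^m-1}$, with endpoints computable from $j$ in polynomial time, such that the following hold for every $k\ge r+2$.*

(a) *On the smallest closed interval $J$ containing them, $0<\widetilde L(p)\le1$.*

(b) *If $\varphi(j)=0$ and $p\in J_j$, every NE has loss exactly $\widetilde L(p)$.*

(c) *If $\varphi(j)=1$ and $p\in J_j$, every NE has loss at least $\widetilde L(p)+rp_a/(N+1)$.*

(d) *If $\varphi\equiv0$, then $\Delta=0$ throughout $J$.*

**Corollary 1.** *The following hold for coverage damage and facility-independent costs.*

(a) *For every $m\ge2$, there is a system with $n=O(m)$ facilities in which, for every $k\ge3$, the advantage returns $2^{m-2}$ times at scale $\Omega(n^{-4})$.*

(b) *For every $m\ge2$ and $R\ge1$, there is a system with $O(Rm^4)$ facilities and an unrestricted attacker in which $L(p)/\widetilde L(p)$ passes from $1$ to more than $R$, and back to $1$, at least $2^{m-2}$ times. On each way back, an increase in the defense cost lowers the NE loss from more than $R$ to at most $1$.*

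(c) *For every fixed $k\ge3$, and for an unrestricted attacker, it is NP-hard to decide whether a given system with a given attack cost has $\Delta(p)>0$ for some $p$ in a given interval.*

Hence all three conclusions of [1] recalled in the introduction fail for multi-target attacks: the linear number of regimes, the threshold, and the monotonicity of the defender's NE payoff in her own cost.

## 8 Upper Bounds

### 8.1 Which Patterns Can Occur

The next result combines Lemma 2 with the method of Conitzer and Sandholm [12], which solves one linear program for each response of the attacker. Its normal form part is close to the oracle reduction of [4]. We include it because it provides the converse of Theorem 1.

**Theorem 2.** *Fix $k$. Let $f$ be monotone and submodular, and given by its rational values on sets of size at most $k$. For rational $p_a$ and $p$, both $L(p)$ and $\widetilde L(p)$ can be computed in polynomial time.*

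Fix $k\ge3$. Call a family of Boolean functions $(\varphi_m)$ *realizable* if there are submodular instances of size polynomial in $m$, and increasing costs $p_0<\dots<p_{2^m-1}$ computed from their index by polynomial-size circuits, such that $\Delta(p_j)>0$ exactly when $\varphi_m(j)=1$. By Theorems 1 and 2, a family is realizable if and only if it has polynomial-size circuits.

### 8.2 How Many Targets Are Needed

**Theorem 3.** *Let $f$ be any monotone damage function.*

(a) *If $k=2$, the advantage returns at most $2n+1+1/\delta$ times at scale $\delta$.*

(b) *For any $k$, if $\Delta(p_1)=0$, then $L(p)\le k\widetilde L(p)$ for all $p>p_1$.*

By part (a), three is the smallest number of targets for which Corollary 1(a) holds. By part (b), the number of targets in Corollary 1(b) must grow with $R$.

Our lower bounds are worst-case results. The route weights have polynomially many digits, and the intervals $J_j$ can be exponentially short. We leave open whether polynomially bounded integer weights suffice. We also leave open whether two targets allow exponentially many returns at an exponentially small scale.

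## Appendix A. Proofs of Section 3

*Proof of Lemma 1.* (a) Consider the zero-sum game in which the defender pays $f(A\setminus D)+p|D|-p_a|A|$ to the attacker. Each player's payoff differs from that in $\Gamma$ by a term that depends only on the opponent's action. So the two games have the same best responses. The value of the zero-sum game is $V(p)$, and adding $p_a\mathbb E_\tau|A|$ recovers the defender's loss.

(b) A best response $A$ to $\sigma$ causes expected damage $\lambda(\sigma)+p_a|A|$. So no SPE has loss below the right side of (1). The minimum is attained because $\nu$ is lower semicontinuous. A minimizer, together with an attacker who always takes a smallest best response, forms an SPE.

Now modify a minimizer $\sigma$ by securing all of $\mathcal E$ with a small probability $\xi>0$. This multiplies $F_\sigma$ by $1-\xi$. For small $\xi$, every new best response is an old one. An old best response $A$ now earns $(1-\xi)\lambda(\sigma)-\xi p_a|A|$, so only those of size $\nu(\sigma)$ remain optimal. Letting $\xi\to0$, the defender approaches (1) however ties are broken. Hence no SPE has a larger loss. ∎

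*Proof of Lemma 2.* Build $A\setminus D$ by adding its elements in the given order. When $e_i$ is added, the current set is contained in $A_{i-1}$. By submodularity, $f$ increases by at least $f(A_i)-f(A_{i-1})$. Taking expectations gives (3).

If $\sigma$ is nested and the exposures are sorted, then $A\setminus D$ is an initial segment of the order. Every comparison is then an equality. Applying the same comparison to the single element $e$ gives (4). ∎

*Verification of Example 1.* Let $\sigma'$ and $\sigma''$ be the nested strategies with exposures $(0.225,0.225,0.3)$ and $(0.75,0.75,1)$.

Let $p=1$. Against $\sigma'$, the empty attack and all single attacks earn $0$, and every pair earns $1.125-1.8<0$. Among mixtures of these best responses, $\sigma'$ is optimal exactly when the three facilities are attacked with probabilities $\frac14,\frac14,\frac13$. By interchangeability, every NE has loss $2.25+0.9\cdot\frac56=3$. Committing to $\sigma'$ costs $2.25$.

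Let $p=1.8$. Against $\sigma''$, every single attack earns $2.1$ and every pair earns $1.95$. The attack probabilities $(0.45,0.45,0.1)$ complete a NE. Thus $V=3$ and $L=3.9$. A commitment with $\nu\ge1$ costs at least $V+p_a=3.9$. A commitment with $\nu=0$ needs total effort at least $2.25$, which costs $4.05$.

Let $p=3$. Securing nothing and attacking $\{1,2\}$ are strict best responses to each other, so $L=5$. Committing to $\sigma''$ costs $4.5$. ∎

## Appendix B. Proofs of Section 4

*Proof of Lemma 3.* We first define a list of functions $[0,1]\to[0,1]$. Let $z_0(t)=t$ and
$$z_i=2-2\max\{z_{i-1},1-z_{i-1}\},\qquad i=1,\dots,m+1.$$
These are the iterates of the tent map. Read a value above $\frac12$ as true and a value below $\frac12$ as false.

Let $j$ have binary digits $j_1\cdots j_m$, and let $t\in(j2^{-m},(j+1)2^{-m})$. The tent map deletes the first binary digit of its argument, and complements the remaining digits if that digit is $1$. Hence $z_0(t),\dots,z_{m-1}(t)$ differ from $\frac12$, and their truth values form the Gray code
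$$j_1,\quad j_1\oplus j_2,\quad\dots,\quad j_{m-1}\oplus j_m .$$
Also, $z_m$ maps this interval affinely onto $(0,1)$, with $z_m(t_j)=\frac12$. So $z_{m+1}$ is non-differentiable at $t_j$.

A circuit of $O(m+g)$ NOR gates computes $\varphi(j)$ from the Gray code. For each gate, append to the list the function $1-\max\{z',z''\}$, where $z'$ and $z''$ represent its inputs. On values different from $\frac12$, this operation computes NOR and again avoids $\frac12$. It also preserves integer multiples of $\theta$. The output function $\Phi$ therefore satisfies
$$\Phi(t_j)\ge\tfrac12+\theta\ \text{ if }\varphi(j)=1,\qquad\Phi(t_j)\le\tfrac12-\theta\ \text{ if }\varphi(j)=0.$$
If $\varphi\equiv0$, then $\Phi<\frac12$ on all the open intervals above. By continuity, $\Phi\le\frac12$ on $[0,1]$.

We next arrange the list in levels. Level $1$ holds $t$, level $2$ holds $1-t$, and level $3$ holds both. Suppose that level $2i+1$ holds $z_0,\dots,z_{i-1}$ and their complements $1-z_0,\dots,1-z_{i-1}$. Level $2i+2$ holds only $z_i$, computed from level $2i+1$. Level $2i+3$ holds:

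- $z_i$, computed again from level $2i+1$;
- $1-z_i$, computed from level $2i+2$;
- every function on level $2i+1$, computed from its complement there.

After the list is exhausted, add a level with the two nodes $y_o=1-(1-\Phi)$ and $y_{o'}=1+\theta-\Phi$. Then add a last level with $y_w=1-\max\{y_o,y_{o'}\}$.

No level is empty, so $\ell_v\le N$ and $N\ge m+3$. There are $O((m+g)^2)$ nodes, all with values in $[-1,2]$. A node holding $z_{m+1}$ gives (a). Since $\psi=2\Phi-1-\theta$, (b) and (c) follow.

For $\varphi(j)=j_{m-1}\oplus j_m$, take $\Phi=z_{m-1}$ and use no NOR gates. Each odd level then needs only the latest iterate, the function $z_{m-1}$ once it is available, and their complements. This gives $N=O(m)$. ∎

## Appendix C. Proofs of Section 5

*Proof of Lemma 4.* Let $q$ satisfy (8), and put $d=q-Q(\mu)$. Write $d^+$ and $d^-$ for its positive and negative parts. By (8d), $d_e^+=0$ for $e\in\{0\}\cup Z$.

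For each $v\in\{1,\dots,N\}$, choose an inequality that determines $Q_v$ in (9). It is tight at $Q$. Solving it for $q_v$ gives
$$d_v\le-\sum_{e\ne v}\chi_{ve}d_e\le\sum_{e\ne v}\chi_{ve}d_e^-,\qquad\chi_{ve}\ge0 .$$
The column sum $\sum_v\chi_{ve}$ is:

- $1/(3-4N\kappa)$ if $e=0$;
- at most $2N\eta$ if $e\in\{1,\dots,N\}$;
- at most $\alpha_w(p_a+\varepsilon/r)$ if $e\in Z$.

Each of these is less than $\frac12$. Hence $\sum_ed_e^+\le\frac12\sum_ed_e^-$, and so $\sum_ed_e<0$ unless $d=0$. This proves the first claim.

By (9), $H$ is piecewise linear. It is convex because (8) is jointly linear in $(q,\mu)$. Suppose that $H$ is affine on a closed interval. Convex combinations of the minimizers at its endpoints are then minimizers at the intermediate points. By uniqueness, $Q$ is affine on the interval. So $Q$ is differentiable wherever $H$ is.

Finally, $Q_1'\in[4/3,1.34]$. Away from finitely many points, each $v\ge2$ satisfies $Q_v'=\alpha_v-\gamma_vQ_u'$ for some $u\in I(v)$. By induction, $0\le Q_u'\le2$ and $|Q_v'-1|\le4\eta$. Thus $-H'$ is within $4N\eta=0.04$ of $N-1+Q_1'$, and it lies in $(N,N+\frac12)$. ∎

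*Proof of Lemma 5.* (a) By (10),
$$1/\mu=1+4N\kappa-(3-4N\kappa)(1+\eta t)\kappa\in\big[1+(4N-4)\kappa,\ 1+4N\kappa\big].$$
In particular,
$$1-4N\kappa\le\mu<1.\tag{11}$$
Equations (9) and (10) give $Q_1=\mu x_1$. For $u\in I(v)$, the definitions of $\alpha_v$, $\beta_v$ and $\gamma_v$ give
$$\alpha_v-\gamma_vx_u=1+\kappa\big(\ell_v+\eta^{\ell_v}(c_v-s_vy_u)\big).$$
By induction, $Q_v=\mu x_v$ for $v<N$, and $\mu x_w-\alpha_w\varepsilon\le Q_w\le\mu x_w$. Since $1<x_v<1+(N+1)\kappa\le1/\mu$, we obtain $\frac12<Q_v<1$.

Moreover, $x_v-x_u\ge(1-3\eta)\kappa$ for $u\in I(v)$, and $\mu(1-3\eta)\kappa>\alpha_w\varepsilon$. Therefore
$$Q_0>Q_1,\qquad Q_v>Q_u\quad(u\in I(v)).\tag{12}$$

(b) Let $\pi(A)$ be the attacker's payoff against $\sigma_t$. The side facilities are never secured. So (7) gives, for $S\subseteq G$ and $Y\subseteq Z$,
$$\pi(S\cup Y)=\pi(S)+|Y|\,\frac\varepsilon r\,\big(2\Pr[S\setminus D\subseteq B]-1\big).$$
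If $S\not\subseteq B$, the probability is below $\frac12$, because every exposure exceeds $\frac12$. Then $Y=\emptyset$ is strictly best. If $S\subseteq B$, then $Y=Z$ is strictly best and adds $\varepsilon$. This choice is allowed because $k\ge r+2$. With $Y$ chosen optimally, there are four cases, and we use (11) in the first three.

- If $|S|\le1$, the payoff is at most $1-\eta^2/2+\varepsilon<\mu-2p_a$.
- If $|S|\ge3$, it is at most $1-3p_a<\mu-2p_a$.
- If $S$ is a pair but not a link, it is at most $1-5N\kappa-2p_a<\mu-2p_a$.
- If $S$ is a link, then (12) shows that (3) is an equality for $S$ in the order used in (8). So the payoff is the left side of the corresponding inequality (8a)–(8c), minus $2p_a$.

The vector $Q$ satisfies (8), with equality in (8a). This proves (b).

(c) The two terms in the maximum defining $Q_w$ differ by
$$(\gamma_wQ_o+\alpha_w\varepsilon)-\gamma_wQ_{o'}=\mu\kappa\eta^{\ell_w}\psi(t)+\alpha_w\varepsilon .$$
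Since $N\ge m+3$, we have $\eta^N<\theta/4$. Hence
$$\alpha_w\varepsilon\le2\kappa\eta^{2N}<\tfrac12\kappa\eta^N\theta\le\mu\kappa\eta^{\ell_w}\theta .$$

If $\psi(t)\le-\theta$, the difference is negative and (8c) is slack. All best responses are then links. If $\psi(t)\ge\theta$, the difference is positive. Then (8c) is tight, and the inequality of $\{o',w\}$ is slack. No other inequality involves $w$. ∎

*Proof of Proposition 1.* The function $\mu(t)$ is smooth and has a positive derivative. By Lemmas 3(a) and 5(a), some $Q_v$ is non-differentiable at every $\mu(t_j)$. By Lemma 4, so is $H$. Convexity and the bounds on the slopes now give the stated order and location of the intervals. Their endpoints are obtained by propagating values and one-sided derivatives through (9), which takes polynomial time.

Let $p\in J$. Then $-1/p$ is a subgradient of $H$ at $\mu(t)$ for some $t\in[t_0,t_{2^m-1}]$, and we can take $t=t_j$ if $p\in J_j$. Thus $\mu(t)$ minimizes $\mu+pH(\mu)$ over $\mathbb R$. For any $\sigma$, with $\mu=\lambda(\sigma)+2p_a$, Lemmas 4 and 5(b) give
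$$\lambda(\sigma)+p\,h(\sigma)\ge\mu+pH(\mu)-2p_a\ge\lambda(\sigma_t)+p\,h(\sigma_t).$$
So $\sigma_t$ attains $V(p)$.

Let $\tau$ be any equilibrium strategy of the attacker. By Lemma 1(a), $(\sigma_t,\tau)$ is a NE. If $\psi(t)\le-\theta$, then $\tau$ uses only pairs, and the loss is $V(p)+2p_a$.

Suppose that $\psi(t)\ge\theta$. Consider the deviation that draws $D$ from $\sigma_t$ and secures $D\setminus\{w\}$. It saves $p(1-Q_w)>0$. By submodularity and Lemma 5(c), it raises the expected damage by at most
$$\tau(B\cup Z)\,f(\{w\})\,(1-Q_w).$$
The deviation is not profitable, and $f(\{w\})\le1$. Hence $\tau(B\cup Z)\ge p$. All other best responses are pairs, so $\mathbb E_\tau|A|\ge2+rp$. Lemma 1(a) completes the proof. ∎

## Appendix D. Proofs of Sections 6 and 7

*Proof of Proposition 2.* If nothing is secured, an attack with core part $S$ earns at most $f(S)-p_a|S|$, plus $\varepsilon$ when $S\subseteq B$. This is at most $1-2p_a$ in every case. For $|S|\le1$, we use $f(S)\le1-\eta^2/2$. For $S=B$, we use $b_{ow}\ge\kappa>\varepsilon$. For all other $S$, we use $f(S)\le1$. Hence $V(p)+2p_a\le1$.

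By Proposition 1 and Lemma 5(b), some $\sigma_t$ has value $V(p)+2p_a$ in (1). No strategy with $\nu\ge2$ has a smaller value.

It remains to consider a strategy $\sigma$ with a best response $A$ of size at most one. We claim that every $e\in G\setminus A$ satisfies
$$f(A\cup\{e\})-f(A)\ge\eta^2/4 .$$
Indeed, if $A=\{v\}\subset G$, the increment is $a_v-b_{ve}\ge\eta^2/2-5N\kappa$. Otherwise, it is at least $\frac14-2\varepsilon$.

Adding $e$ to $A$ is not profitable, so (4) gives $q_e\le4p_a/\eta^2=4\eta$. The defender therefore spends at least $p(1-4\eta)$ on each facility in $G\setminus A$. If $A=\{v\}\subset G$, the damage and the spending on $v$ add up to
$$f(\{v\})q_v+p(1-q_v)\ge p,$$
because $f(\{v\})\ge\frac14\ge p$. In all cases, her loss is at least
$$p(N+1)(1-4\eta)\ge\frac{N+0.92}{N+0.5}>1 .$$
So such a strategy does not attain the minimum in (1). ∎

*Proof of Theorem 1.* The system of Sec. 4.2 has $O(N^2+r)$ routes, and their rational weights are computable in polynomial time. Part (a) follows from Proposition 2. Parts (b) and (c) follow from Propositions 1 and 2, Lemma 3(b), and the bound $p>1/(N+1)$. Part (d) follows in the same way from Lemma 3(c). ∎

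*Proof of Corollary 1.* For (a) and (b), let $\varphi(j)$ be the XOR of the last two binary digits of $j$, and use the network of Lemma 3 with $N=O(m)$. The truth table consists of $2^{m-2}$ copies of the block $0,1,1,0$.

For (a), take $r=1$. Then $n=N+2$ and $f(\mathcal E)\le2$. Theorem 1 gives the scale $p_a/(2N+2)=\Omega(n^{-4})$.

For (b), take $r=\lceil R(N+1)/p_a\rceil=O(Rm^4)$. On $J_j$, we have $L=\widetilde L\le1$ if $\varphi(j)=0$. If $\varphi(j)=1$, we have $L\ge\widetilde L+R$ and $0<\widetilde L\le1$.

For (c), take an arbitrary circuit and $r=1$. By Theorem 1(c) and (d), $\Delta$ is positive somewhere in $J$ if and only if the circuit is satisfiable. ∎

## Appendix E. Proofs of Section 8

*Proof of Theorem 2.* Let $\hat f_A(q)$ be the maximum of the right side of (3) over all orders of $A$. It is a maximum of at most $k!$ linear functions, and is positively homogeneous. By Lemma 2, $F_\sigma(A)\ge\hat f_A(q)$, with equality for all $A$ when $\sigma$ is nested.

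*Normal form game.* Let $\bar\tau$ be a distribution on ordered attacks. Let $\zeta_e(\bar\tau)$ be the expected coefficient of $q_e$ in (3), and put
$$W(\bar\tau)=\sum_e\min\{\zeta_e(\bar\tau),p\}-p_a\mathbb E_{\bar\tau}|A|.$$
In the zero-sum game of Lemma 1, an attack strategy $\tau$ guarantees
$$\min_{q\in[0,1]^{\mathcal E}}\Big\{\mathbb E_\tau\big[\hat f_A(q)-p_a|A|\big]+p\sum_e(1-q_e)\Big\}.$$
By the minimax theorem, this equals the maximum of $W(\bar\tau)$ over those $\bar\tau$ that induce $\tau$. Therefore
$$V(p)=\max_{\bar\tau}W(\bar\tau),\qquad L(p)=V(p)+p_a\min\{\mathbb E_{\bar\tau}|A|:\ W(\bar\tau)\ge V(p)\}.$$
Both problems are linear programs of polynomial size.

*Sequential game.* Fix an attack $A^*$. For each $U\subseteq A^*$, introduce variables $\xi_U\ge0$ and $q^U\in[0,\xi_U]^{\mathcal E}$. Require that $\sum_U\xi_U=1$, that $q^U_e=\xi_U$ for $e\in U$, and that $q^U_e=0$ for $e\in A^*\setminus U$. Minimize
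$$\sum_U\xi_Uf(U)+p\sum_e\Big(1-\sum_Uq_e^U\Big)$$
subject to
$$\sum_U\hat f_A(q^U)-p_a|A|\le\sum_U\xi_Uf(U)-p_a|A^*|\qquad\text{for all }|A|\le k.$$
With one auxiliary variable for each $\hat f_A(q^U)$, this is a linear program of polynomial size.

Suppose that $A^*$ is a best response to $\sigma$. Set $\xi_U=\Pr[A^*\setminus D=U]$ and $q_e^U=\Pr[A^*\setminus D=U,\ e\notin D]$. Lemma 2, applied to each conditional distribution, shows that this point is feasible. Its objective value is the defender's loss.

Conversely, given a feasible point, draw $U$ with probability $\xi_U$ and play the nested strategy with exposures $q^U/\xi_U$. Then $F_\sigma(A)=\sum_U\hat f_A(q^U)$ for all $A$, and $F_\sigma(A^*)=\sum_U\xi_Uf(U)$. So $A^*$ is a best response, and the loss is the objective value. By (1), $\widetilde L(p)$ is the smallest optimum over the $O(n^k)$ choices of $A^*$. ∎

*Proof of Theorem 3.* Suppose that $\Delta(p)=0$, and let $(\sigma,\tau)$ be a NE with loss $L(p)$. By (2), $\sigma$ attains the minimum in (1), and all attacks used by $\tau$ have size $\nu(\sigma)$. We fix one such NE and call $\nu(\sigma)$ the *type* of $p$.

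If the type is $0$, nothing is attacked, and so nothing is secured. This profile is a NE with loss $0$ at every defense cost. Then $L=\widetilde L=0$ everywhere, and both claims hold. We may therefore assume that all types are positive.

(a) Let $p_1<p_1'<\dots<p_M<p_M'$ witness $M$ returns at scale $\delta$. If $p_i$ has type $2$, then $\widetilde L(p_i')\ge\widetilde L(p_i)=V(p_i)+2p_a$. Also, $L(p_i')\le V(p_i')+2p_a$. Hence
$$V(p_i')-V(p_i)\ge\Delta(p_i')\ge\delta f(\mathcal E).$$
The function $V$ is non-decreasing and takes values in $[0,f(\mathcal E)]$. So at most $1/\delta$ of the $p_i$ have type $2$.

Next, let $V_1\le V$ be the value of the single-target game:
$$V_1(p)=\min_{\lambda\ge0}\Big\{\lambda+p\sum_{e:\,f(\{e\})>0}\Big(1-\frac{\lambda+p_a}{f(\{e\})}\Big)^+\Big\}.$$
The minimum is attained at $\lambda=0$ or at one of the numbers $f(\{e\})-p_a$. Thus $V_1$ has at most $n$ breakpoints, and it is affine on each of the at most $n+1$ open intervals that they determine. We claim that each such interval $K$ contains at most one $p_i$ of type $1$.

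Suppose that $K$ contains two such points $p_i<p_j$, and let $(\sigma,\tau)$ be the NE fixed at $p_i$. Since $\tau$ uses only single attacks, $V_1(p_i)=V(p_i)$. For all $p$,
$$\lambda(\sigma)+p\,h(\sigma)\ge V(p)\ge V_1(p),$$
with equality at $p_i$. The two outer functions are affine on $K$, and $p_i$ is interior to $K$. So $V=V_1$ on $K$.

The point $p_i'$ lies between $p_i$ and $p_j$. At $p_i'$, an optimal single-target attack strategy guarantees $V_1=V$, so it is an equilibrium strategy of the two-target game. Hence $L(p_i')\le V(p_i')+p_a$. On the other hand, $\widetilde L$ is concave and agrees with the affine function $V+p_a$ at $p_i$ and $p_j$. Hence $\widetilde L(p_i')\ge V(p_i')+p_a$. This contradicts $\Delta(p_i')>0$.

Counting breakpoints and intervals, at most $2n+1$ of the $p_i$ have type $1$. Thus $M\le2n+1+1/\delta$.

(b) Let $\sigma$ be the defender's strategy in the NE fixed at $p_1$, so that $\nu(\sigma)\ge1$. Any $\sigma'$ with $\nu(\sigma')=0$ has $\lambda(\sigma')=0$. Since $\sigma$ attains (1) at $p_1$,
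$$\lambda(\sigma)+p_a\nu(\sigma)+p_1h(\sigma)\le p_1h(\sigma').$$
This implies $h(\sigma)\le h(\sigma')$, so the inequality persists when $p_1$ is replaced by any $p>p_1$. At such a cost, the minimum in (1) is therefore attained with $\nu\ge1$, and $\widetilde L(p)\ge V(p)+p_a$. We conclude that
$$L(p)\le V(p)+kp_a\le k\widetilde L(p).\qquad∎$$
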